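# Nearly Isometric Parametrization of Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every discrete graphical model without hidden variables can be described by polynomially many new parameters whose $\ell_1$ distance equals the $\ell_1$ distance between the distributions, up to a factor $1\pm\varepsilon$ for any fixed $\varepsilon>0$. The new parameters therefore bound the Bayes error rate from both sides. One map serves all pairs of models, with no assumption on treewidth, strength of interactions or smallest probability, and the two models may have different graphs. The result extends to Gaussian graphical models, at a cost polylogarithmic in the condition number. It fails for every $\ell_p$-norm with $p>1$. It also fails for mixtures and hidden Markov models, which need exponentially many parameters. Our results are geometric: the map is explicit, but we do not compute it in polynomial time.

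## 1 Introduction

A probabilistic graphical model describes a distribution over exponentially many configurations by a short vector of parameters.

These vectors have long been used as features for classification and clustering (Chellappa & Chatterjee, 1985; Kolar et al., 2009). Honorio (2011) asked whether they lie approximately in an $\ell_p$ space whose distance reflects the Bayes error rate. That work derived one direction from Lipschitz continuity of the log-likelihood: models with close parameters are hard to tell apart. It left open the converse, and the case of mixture models.

The Bayes error rate is an affine function of the $\ell_1$ distance between the distributions, and the usual parameters do not reproduce this distance. Almost identical distributions can have arbitrarily distant natural parameters. For $N$ independent bits, the distance behaves like the $\ell_2$-norm of the difference of means near the uniform distribution, and like the $\ell_1$-norm near a point mass. Every norm on the means thus errs somewhere by a factor of order $\sqrt N$. The question is whether *any* short vector of parameters reproduces the distance.

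This is a problem of dimension reduction in $\ell_1$. Such reduction is possible for linear subspaces (Schechtman, 1987; Bourgain et al., 1989; Talagrand, 1990), sparse vectors (Berinde et al., 2008) and tree metrics (Lee et al., 2013). It is also possible for the metric on the variables of a single tree Ising model (Charikar et al., 2023). It is impossible in general (Brinkman & Charikar, 2005; Lee & Naor, 2004), even for sets of bounded doubling dimension (Lee et al., 2005). The linear theory does not help here, because product distributions already span the whole space.

Other methods give weaker guarantees. Cauchy projections treat a finite list of distributions with an estimator that is not a norm (Mahalanabis & Štefankovič, 2008). The tensor sketches of Li et al. (2021) have size exponential in the number of variables. Bhattacharyya et al. (2026) build a small weighted domain for one given pair of models. To our knowledge, a nearly isometric parametrization of polynomial dimension was not known even for product distributions.

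In this paper, we construct one for every log-linear model with $d$ integer features bounded by $B$ on $n$ configurations. It is a map $\Phi$ into $\mathbb R^m$ such that, for all members $P,Q$ of the model:

$$(1-\varepsilon)\|P-Q\|_1\le\|\Phi(P)-\Phi(Q)\|_1\le(1+\varepsilon)\|P-Q\|_1,\qquad m=e^{O(1/\varepsilon)}\,d^2\log^4(2nB).$$

Dimension reduction in $\ell_1$ thus holds not only for a linear space of functions but, when the features are integers, also for its exponential. We then show that hidden variables destroy this property.

The proof replaces each distribution by a small weighted sample. Sampling with shared random thresholds (Kleinberg & Tardos, 2002; Duffield et al., 2007) and sampling by sensitivity (Langberg & Schulman, 2010) are standard. The difficulty is that the sampling rates must change with the distribution, and this change creates spurious distance. Our new idea is to read the rates from the gradient of the entropy of a random sum of features. The symmetry of its Hessian then bounds their total change by a constant.

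## 2 Preliminaries

This section defines the models and parametrizations, and quotes two known results. Table 1 lists the notation. Constants $C,c>0$ and those in $O(\cdot)$ are absolute.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\mathcal X$, $n$ | finite set of configurations, and its size $n\ge2$ |
| $\mu f$ | pointwise product of $\mu,f\in\mathbb R^{\mathcal X}$ |
| $\lVert\mu\rVert_1$ | $\sum_x\lvert\mu(x)\rvert$, or $\int\lvert\mu\rvert$ for a function on $\mathbb R^N$ |
| $(t)_+$ | $\max(t,0)$ |
| $\partial_xF$ | partial derivative of $F(\nu)$ with respect to $\nu(x)$ |

**Definition 1.** *Let $p_0:\mathcal X\to(0,\infty)$ be a base measure. Let $\psi:\mathcal X\to\{-B,\dots,B\}^d$ be a feature function whose first coordinate is constantly $1$. Define:*

$$\mathcal V=\{\langle a,\psi(\cdot)\rangle: a\in\mathbb R^d\},\qquad \mathcal C=\{p_0e^{f}:f\in\mathcal V\},\qquad b=\log_2(2nB).$$

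*The* log-linear model *is the closure $\overline{\mathcal C}$ of $\mathcal C$ in $\mathbb R^{\mathcal X}$.*

Because of the constant feature, $\mathcal C$ contains the normalized distributions and all their positive multiples. We discard linearly dependent features, so that $d\le n$.

**Definition 2.** *A* parametrization *of dimension $m$ of a family $\mathcal M$ of measures is a map $\Phi:\mathcal M\to\mathbb R^m$. It has* distortion $D$ in $\ell_p$ *if, after rescaling $\Phi$:*

$$(\forall\mu,\nu\in\mathcal M)\quad \|\mu-\nu\|_1\le\|\Phi(\mu)-\Phi(\nu)\|_p\le D\|\mu-\nu\|_1.$$

*It is* $\varepsilon$-isometric *if:*

$$(\forall\mu,\nu\in\mathcal M)\quad(1-\varepsilon)\|\mu-\nu\|_1\le\|\Phi(\mu)-\Phi(\nu)\|_1\le(1+\varepsilon)\|\mu-\nu\|_1.$$

**Theorem 3** (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). *Let $T\ge k\ge2$. Then $T$ real polynomials of degree at most $\Delta$ in $k$ variables take at most $(50\Delta T/k)^k$ sign patterns in $\{-,0,+\}^T$.*

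**Theorem 4** (Berinde et al., 2008). *For $k\ge1$ and $0<\varepsilon<1$, there is a matrix $\mathbf A\in\mathbb R^{m\times n}$ with $m=O(k\varepsilon^{-2}\log n)$ such that $(1-\varepsilon)\|z\|_1\le\|\mathbf Az\|_1\le\|z\|_1$ for all $z$ with at most $k$ nonzero entries.*

## 3 Nearly Isometric Parametrization and Implications

This section constructs the parametrization. The main result is Theorem 11.

### 3.1 Shortest Paths

Without normalization, straight lines in the natural parameters are shortest paths for the $\ell_1$ distance. This lets us work with derivatives.

**Lemma 5.** *Given $\mu,\nu\in\mathcal C$, let $f=\log(\nu/\mu)\in\mathcal V$ and $\mu_s=\mu e^{sf}\in\mathcal C$. Then:*

$$\|\mu-\nu\|_1=\int_0^1\|\mu_sf\|_1\,ds.\tag{1}$$

*Proof.* For each $x$, the derivative $\mu_s(x)f(x)$ of $\mu_s(x)$ has constant sign. Integrate its absolute value and sum over $x$. ∎

### 3.2 Entropy of Sums of Features

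We measure how well a configuration is hidden by a set of others. Let $(\xi_y)_{y\in\mathcal X}$ be independent and uniform on $\{0,1\}$. For $A\subseteq\mathcal X$, let $h(A)$ be the entropy in bits of $S_A=\sum_{y\in A}\xi_y\psi(y)$, and let:

$$g_x(A)=h(A\cup\{x\})-h(A).$$

Part (i) below is the known submodularity of the entropy of sums (Kaimanovich & Vershik, 1983; Madiman, 2008).

**Lemma 6.** *The following hold:*

*(i) $0\le g_x(A)\le1$, and $g_x(A)$ is nonincreasing in $A$.*

*(ii) $h(\mathcal X)\le db$.*

*(iii) If $f\in\mathcal V$ and $\sum_{y\in A}|f(y)|<|f(x)|$, then $g_x(A)=1$. In particular, $g_x(\emptyset)=1$.*

*Proof.* If $x\in A$, then $g_x(A)=0$. Otherwise, $g_x(A)$ is the mutual information between $\xi_x$ and $S_A+\xi_x\psi(x)$. Adding elements other than $x$ to $A$ adds independent noise, so (i) follows from data processing.

Each coordinate of $S_{\mathcal X}$ is an integer in an interval of length at most $nB$. This gives (ii).

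For (iii), write $f=\langle a,\psi\rangle$ and note that $x\notin A$. We have $\langle a,S_{A\cup\{x\}}\rangle=\xi_xf(x)+\sum_{y\in A}\xi_yf(y)$. The last sum lies in a fixed interval of length less than $|f(x)|$. Hence $S_{A\cup\{x\}}$ determines $\xi_x$. The particular case uses $f\equiv1$. ∎

Next we pass to a continuous extension of $h$, as in submodular optimization (Călinescu et al., 2011). For $\nu\in[0,\infty)^{\mathcal X}$, let the random set $\Pi_\nu$ contain each $y$ independently with probability $1-e^{-\nu(y)}$. Let $F(\nu)=\mathbb E[h(\Pi_\nu)]$.

For every set function $G$, conditioning on whether $y\in\Pi_\nu$ gives $\partial_y\mathbb E[G(\Pi_\nu)]=\mathbb E[G(\Pi_\nu\cup\{y\})-G(\Pi_\nu)]$. Therefore:

$$\partial_xF(\nu)=\mathbb E[g_x(\Pi_\nu)],\qquad-\partial_y\partial_xF(\nu)=\mathbb E[g_x(\Pi_\nu)-g_x(\Pi_\nu\cup\{y\})].\tag{2}$$

By Lemma 6, both are expectations of functions with values in $[0,1]$. For $\mu\in\mathcal C$ and $u\ge0$, define:

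$$\alpha_x(u)=(\partial_xF)\Big(\frac{u\mu}{\mu(x)}\Big),\qquad\beta_{xy}(u)=-(\partial_y\partial_xF)\Big(\frac{u\mu}{\mu(x)}\Big).$$

These functions depend on $\mu$, but do not change when $\mu$ is multiplied by a constant.

**Lemma 7.** *The function $\alpha_x$ is nonincreasing, with $\alpha_x(0)=1$ and $\alpha_x(u)\le e^{-u}$. Moreover:*

$$\sum_x\int_0^\infty\alpha_x(u)\,du\le db,\tag{3}$$

$$(\forall y)\quad\sum_x\int_0^\infty\beta_{xy}(u)\,du=1,\tag{4}$$

$$(\forall f\in\mathcal V)\quad\mu(x)|f(x)|\,(1-\alpha_x(u))\le u\|\mu f\|_1.\tag{5}$$

*Along a path $\mu_s=\mu e^{sf}$, we have:*

$$\frac{d}{ds}\alpha_x(u)=-f(x)\,u\,\alpha_x'(u)-\frac{u}{\mu_s(x)}\sum_y\beta_{xy}(u)\mu_s(y)f(y).\tag{6}$$

*Proof.* Let $\nu=u\mu/\mu(x)$. Monotonicity follows from eq.(2), and $\alpha_x(0)=g_x(\emptyset)=1$. Also $\alpha_x(u)\le\mathbb P[x\notin\Pi_\nu]=e^{-u}$.

Substitute $u=t\mu(x)$ in the term indexed by $x$. The left side of eq.(3) becomes $\int_0^\infty\frac{d}{dt}F(t\mu)\,dt=h(\mathcal X)\le db$. Since the Hessian of $F$ is symmetric, the left side of eq.(4) becomes:

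$$-\int_0^\infty\sum_x\mu(x)(\partial_x\partial_yF)(t\mu)\,dt=-\int_0^\infty\frac{d}{dt}\big[(\partial_yF)(t\mu)\big]dt=g_y(\emptyset)-g_y(\mathcal X)=1.$$

For eq.(5), assume $f(x)\neq0$. By Lemma 6(iii) and Markov's inequality:

$$1-\alpha_x(u)\le\mathbb P\Big[\sum_{y\in\Pi_\nu}|f(y)|\ge|f(x)|\Big]\le\frac{\|\nu f\|_1}{|f(x)|}.$$

Along the path, $\nu(y)$ has derivative $\nu(y)(f(y)-f(x))$. The chain rule and the identity $u\alpha_x'(u)=-\sum_y\beta_{xy}(u)\nu(y)$ give eq.(6). ∎

Eq.(3) will bound the size of the sample, and eq.(5) its variance. Eq.(4) says that changing the mass of one configuration has bounded total influence on all sampling rates.

### 3.3 Weighted Samples

We spread each sampling rate over a wide window, so that the weights vary slowly. Fix $L\ge2$ and set:

$$\Lambda=e^{2L},\qquad u_0=\frac1{n\Lambda},\qquad\delta=\frac1{\log(n\Lambda)},$$

$$\gamma_x(u)=\frac1L\int_0^L\big(\alpha_x(ue^r)-\alpha_x(ue^{r+L})\big)\,dr.$$

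Frullani's formula gives $\int_0^\infty(\alpha_x(u)-\alpha_x(\lambda u))\,du/u=\log\lambda$. Together with monotonicity, this yields:

$$0\le\gamma_x(u)\le\alpha_x(u)-\alpha_x(\Lambda u),\qquad\int_0^\infty\frac{\gamma_x(u)}{Lu}\,du=1.\tag{7}$$

**Definition 8.** *Draw $U_{xj}$ independently and uniformly from $[0,1]$, for $x\in\mathcal X$ and $1\le j\le M$. The same draw is used for every $\mu\in\mathcal C$. The* weighted sample *of $\mu$ is the vector $\Psi(\mu)\in[0,\infty)^{\mathcal X}$ given by:*

$$\Psi(\mu)(x)=\mu(x)\,\omega_x(\mu),\qquad\omega_x(\mu)=\frac1M\sum_{j:\,U_{xj}\ge u_0}\frac{(\gamma_x(U_{xj})-\delta)_+}{L\,U_{xj}}.$$

For a family $G=(G_x)_{x\in\mathcal X}$ of functions on $[u_0,1]$, write:

$$\widehat I(G)=\frac1M\sum_x\sum_{j:\,U_{xj}\ge u_0}G_x(U_{xj}),\qquad I(G)=\mathbb E[\widehat I(G)]=\sum_x\int_{u_0}^1G_x(u)\,du.$$

Given $\mu\in\mathcal C$ and a nonzero $f\in\mathcal V$, let $w=\mu|f|/\|\mu f\|_1$, which is a probability vector. We need the following $n+3$ families:

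$$G^{\rm main}_x(u)=w(x)\frac{(\gamma_x(u)-\delta)_+}{Lu},\qquad G^{\rm own}_x(u)=w(x)\frac{\alpha_x(u)-\alpha_x(\Lambda u)}{L^2u},$$

$$G^{y}_x(u)=\frac1{L^2}\int_0^{2L}e^r\beta_{xy}(ue^r)\,dr\quad(y\in\mathcal X),\qquad G^{\rm size}_x(u)=\frac{\gamma_x(u)}{db}.$$

The first measures distance. The next two measure the change in $\omega_x$ caused by $\mu(x)$ and by $\mu(y)$. The last measures the size of the sample.

**Lemma 9.** *All these functions take values in $[0,\Lambda]$, and:*

$$1-\frac3L\le I(G^{\rm main})\le1,\qquad I(G^{\rm own})\le\frac2L,\qquad I(G^y)\le\frac2L,\qquad I(G^{\rm size})\le1.$$

*Proof.* By eq.(5) and eq.(7):

$$w(x)\gamma_x(u)\le w(x)\big(\alpha_x(u)-\alpha_x(\Lambda u)\big)\le\Lambda u.\tag{8}$$

This bounds the values of the first two families. For the others, use $\beta_{xy}\le1$ and $\gamma_x\le1$.

For the upper bounds on $I$, extend the integrals to $(0,\infty)$. They follow, in order, from eq.(7), Frullani's formula, eq.(4) and eq.(3).

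For the lower bound, start from $\sum_xw(x)\int_0^\infty\gamma_x(u)/(Lu)\,du=1$. By eq.(8), the range $u<u_0$ contributes at most $nu_0\Lambda/L=1/L$. The range $u>1$ contributes at most $1/L$, since $\gamma_x(u)\le e^{-u}$. Subtracting $\delta$ on $[u_0,1]$ loses at most $\delta\log(1/u_0)/L=1/L$. ∎

We now show that one draw works for the whole model, although its parameters are unbounded.

**Lemma 10.** *Let $M=\lceil C\Lambda L^2d(b+L)\rceil$ with $C$ large enough. With probability at least $1/2$, for all $\mu\in\mathcal C$ and all nonzero $f\in\mathcal V$:*

$$|\widehat I(G^{\rm main})-1|\le\frac5L,\qquad\widehat I(G^{\rm own})\le\frac4L,\qquad\max_y\widehat I(G^y)\le\frac4L,\qquad\widehat I(G^{\rm size})\le2.\tag{9}$$

*Proof.* First, we divide the pairs $(\mu,f)$ into finitely many classes. Let $R=\lceil3n^4\Lambda^2\rceil$. Two pairs are in the same class if they give the same signs to all the quantities:

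$$\mu(y)-t\mu(x),\qquad(\mu f)(y)^2-t^2(\mu f)(x)^2,$$

where $x,y\in\mathcal X$ and $t\in\{0,\frac1R,\frac2R,\dots,R\}$.

Write $\mu(x)=p_0(x)\prod_iz_i^{\psi_i(x)}$ with $z_i>0$, and $f=\langle a,\psi\rangle$. Multiplying $\mu$ by $\prod_iz_i^B$ preserves the signs. It turns the quantities into $T=2n^2(R^2+1)$ polynomials of degree at most $6dB$ in the $2d$ variables $(z,a)$. By Theorem 3, the number of classes is at most $(150BT)^{2d}=e^{O(d(b+L))}$.

Second, we compare two pairs in the same class. Let $\eta=n^2\Lambda/R\le1/(3n^2\Lambda)$. Their values of $\mu(y)/\mu(x)$ either differ by at most $1/R$ or both exceed $R$. For $u\in[u_0,\Lambda]$, their values of $e^{-u\mu(y)/\mu(x)}$ therefore differ by at most:

$$\max(\Lambda/R,\ e^{-u_0R})\le n\Lambda/R.$$

Couple the two random sets in eq.(2) coordinate by coordinate. It follows that the two versions of $\alpha_x(u)$, and those of $\beta_{xy}(u)$, differ by at most $\eta$ on $[u_0,\Lambda]$.

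The two pairs also share a maximizer $x^*$ of $\mu|f|$. Their ratios $|\mu f|(y)/|\mu f|(x^*)$ lie in $[0,1]$ and differ by at most $1/R$. After normalization, their values of $w(y)$ differ by at most $(n+1)/R\le\eta$.

Hence, for each of the $n+3$ families, the two versions of $G_x$ differ on $[u_0,1]$ by at most $3\eta/(Lu_0)\le1/(nL)$. The two versions of $\widehat I(G)$ thus differ by at most $1/L$, for every draw.

Third, fix a representative of each class. By Lemma 9, each of its statistics $\widehat I(G)$ is a sum of independent terms in $[0,\Lambda/M]$ and has mean at most $1$. Its variance is then at most $\Lambda/M$, and Bernstein's inequality gives:

$$\mathbb P\big[|\widehat I(G)-I(G)|>1/L\big]\le2e^{-M/(3\Lambda L^2)}.$$

Take a union bound over the classes and the $n+3$ families. Adding the two errors of size $1/L$ to the bounds of Lemma 9 gives eq.(9). ∎

### 3.4 Nearly Isometric Parametrization

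We show that the weighted samples are small and preserve all distances.

**Theorem 11.** *For every log-linear model and every $0<\varepsilon<1$:*

*(i) There is an $\varepsilon$-isometric map $\Psi:\overline{\mathcal C}\to[0,\infty)^{\mathcal X}$ such that every $\Psi(\mu)$ has at most $e^{O(1/\varepsilon)}d^2b^3$ nonzero entries.*

*(ii) There is an $\varepsilon$-isometric parametrization $\Phi$ of $\overline{\mathcal C}$ of dimension $e^{O(1/\varepsilon)}d^2b^4$.*

*Both maps commute with multiplication by positive constants.*

*Proof.* Let $L=13/\varepsilon$, and fix a draw satisfying eq.(9).

If $\Psi(\mu)(x)>0$, then $\gamma_x(U_{xj})>\delta$ for some $U_{xj}\ge u_0$. The number of such $x$ is at most:

$$\frac{Mdb}{\delta}\,\widehat I(G^{\rm size})\le2Mdb\log(n\Lambda)=e^{O(1/\varepsilon)}d^2b^3.$$

Take distinct $\mu,\nu\in\mathcal C$, with $f$ and $\mu_s$ as in Lemma 5. The function $s\mapsto\omega_x(\mu_s)$ is Lipschitz on $[0,1]$, because $F$ is smooth. Thus $\Psi(\nu)-\Psi(\mu)=Y+Z$, where:

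$$Y(x)=\int_0^1\mu_s(x)f(x)\,\omega_x(\mu_s)\,ds,\qquad Z(x)=\int_0^1\mu_s(x)\,\frac{d}{ds}\omega_x(\mu_s)\,ds.$$

In what follows, $w$ and the families $G$ are those of the pair $(\mu_s,f)$.

The integrand of $Y(x)$ has constant sign. Therefore $\|Y\|_1=\int_0^1\|\mu_sf\|_1\,\widehat I(G^{\rm main})\,ds$. By eq.(1) and eq.(9):

$$\big|\,\|Y\|_1-\|\mu-\nu\|_1\big|\le\frac5L\|\mu-\nu\|_1.\tag{10}$$

To bound $Z$, insert eq.(6) into the definition of $\gamma_x$. Since $ue^r\alpha_x'(ue^r)=\frac{d}{dr}\alpha_x(ue^r)$, the first term of eq.(6) contributes the following to $\frac{d}{ds}\gamma_x(u)$:

$$\frac{f(x)}{L}\Big[\big(\alpha_x(u)-\alpha_x(e^Lu)\big)-\big(\alpha_x(e^Lu)-\alpha_x(\Lambda u)\big)\Big].$$

Its absolute value is at most $|f(x)|(\alpha_x(u)-\alpha_x(\Lambda u))/L$. The contribution of the second term has absolute value at most:

$$\frac{u}{L\mu_s(x)}\sum_y\mu_s(y)|f(y)|\int_0^{2L}e^r\beta_{xy}(ue^r)\,dr.$$

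Together these give:

$$\frac{\mu_s(x)}{Lu}\Big|\frac{d}{ds}\gamma_x(u)\Big|\le\|\mu_sf\|_1\Big(G_x^{\rm own}(u)+\sum_yw(y)G_x^y(u)\Big).$$

The function $(\,\cdot-\delta)_+$ is $1$-Lipschitz. Summing over the sample and using eq.(9), for almost every $s$:

$$\sum_x\mu_s(x)\Big|\frac{d}{ds}\omega_x(\mu_s)\Big|\le\|\mu_sf\|_1\Big(\widehat I(G^{\rm own})+\sum_yw(y)\widehat I(G^y)\Big)\le\frac8L\|\mu_sf\|_1.$$

By eq.(1), $\|Z\|_1\le\frac8L\|\mu-\nu\|_1$. With eq.(10), this shows that $\Psi$ is $\varepsilon$-isometric on $\mathcal C$.

The map $\Psi$ commutes with positive constants, because $\omega_x$ is invariant under them. Being Lipschitz, it extends to $\overline{\mathcal C}$, and all the stated properties pass to limits. This proves (i).

For (ii), apply (i) with $\varepsilon/2$. Let $\Phi=\mathbf A\Psi$, where $\mathbf A$ comes from Theorem 4 with accuracy $\varepsilon/2$ and with $k$ equal to twice the bound on the number of nonzero entries. ∎

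**Remark 12.** *Merging configurations with equal features preserves all distances in $\mathcal C$, because $\nu/\mu$ is a function of $\psi$. We may thus assume $n\le(2B+1)^d$. For fixed $\varepsilon$, the dimension is then polynomial in $d$ and $\log(2B)$ alone.*

### 3.5 Bayes Error Rate and Kullback-Leibler Divergence

The new parameters determine the Bayes error rate for every prior. They also satisfy the three kinds of reverse bound that Honorio (2011) asked for: an upper bound on the Bayes error, a lower bound on the Kullback-Leibler divergence, and an upper bound on the expected log-likelihood.

**Corollary 13.** *Let $P,Q\in\overline{\mathcal C}$ be the distributions of two classes with priors $\pi$ and $1-\pi$, and let $\Delta=\|\pi\Phi(P)-(1-\pi)\Phi(Q)\|_1$. The Bayes error rate $\mathcal{BE}=\sum_x\min(\pi P(x),(1-\pi)Q(x))$ satisfies:*

$$\frac12-\frac{\Delta}{2(1-\varepsilon)}\le\mathcal{BE}\le\frac12-\frac{\Delta}{2(1+\varepsilon)}.$$

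*Moreover:*

$$\mathcal{KL}(P\|Q)=\mathbb E_P[\log P]-\mathbb E_P[\log Q]\ge\frac{\|\Phi(P)-\Phi(Q)\|_1^2}{2(1+\varepsilon)^2}.$$

*Proof.* We have $1-2\mathcal{BE}=\|\pi P-(1-\pi)Q\|_1$. Apply Theorem 11 to $\pi P$ and $(1-\pi)Q$. The second claim follows from Pinsker's inequality. ∎

## 4 Models With and Without Nearly Isometric Parametrizations

This section applies Theorem 11 to the standard fully observed models. It then shows that the $\ell_1$-norm and the absence of hidden variables are both needed.

### 4.1 Discrete Factor Graphs and Bayesian Networks

Consider $N$ variables with at most $q\ge2$ values each. A factor graph with a collection $\mathcal S$ of scopes is a distribution $P(x)\propto\prod_{S\in\mathcal S}\phi_S(x_S)$, with arbitrary nonnegative tables $\phi_S$. For a Markov random field, the scopes are the cliques. For a Bayesian network, each scope is a variable together with its parents.

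**Corollary 14.** *If the tables have $t$ entries in total, the factor graphs with scopes $\mathcal S$ have an $\varepsilon$-isometric parametrization of dimension $e^{O(1/\varepsilon)}t^2(N\log q)^4$.*

*Proof.* Take $p_0\equiv1$, the constant feature, and one indicator feature for each table entry. Then $d\le t+1$, $B=1$ and $b=O(N\log q)$. Positive tables give members of $\mathcal C$, and tables with zeros give limits of these. Apply Theorem 11. ∎

**Remark 15.** *Let $\mathcal S$ consist of all sets of $k$ variables, so that $t\le(Nq)^k$. A single parametrization then covers all factor graphs of order at most $k$ and all Bayesian networks of in-degree below $k$, whatever their structures. In particular, all Ising models on $N$ spins share one of dimension $e^{O(1/\varepsilon)}N^8$.*

### 4.2 Gaussian Graphical Models

Lemma 5 lets us discretize a continuous model with a small relative error in every distance.

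**Corollary 16.** *The zero-mean Gaussian graphical models on $\mathbb R^N$ with precision matrices $\mathbf I\preceq\boldsymbol\Omega\preceq\kappa\mathbf I$ have an $\varepsilon$-isometric parametrization of dimension $e^{O(1/\varepsilon)}N^{12}\log^4(2N\kappa)$.*

*Proof.* Let $\mu$ be one of the densities, and let $f$ be a polynomial of degree at most two with $\int\mu|f|=1$. By the equivalence of moments of Gaussian polynomials, $\int\mu f^2\le C$.

Expand $f$ in Hermite polynomials of $y=\boldsymbol\Omega^{1/2}x$. The Cauchy-Schwarz inequality gives $|f|+\|\nabla_yf\|_2\le CN(1+\|y\|_2^2)$. Hence $\mu f$ is Lipschitz in $x$ with constant $CN\kappa^{(N+1)/2}$.

Each variable has variance at most $1$. By the Cauchy-Schwarz and Chebyshev inequalities, the integral of $\mu|f|$ outside $[-r,r]^N$ is at most $C\sqrt N/r$. This is at most $\varepsilon/2$ for an integer $r=O(\sqrt N/\varepsilon)$.

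Let $\mathcal X=\tau\mathbb Z^N\cap[-r,r)^N$, where $1/\tau$ is an integer. The Riemann sum of $\mu|f|$ over the cube has error at most $(2r)^N\tau\sqrt N\cdot CN\kappa^{(N+1)/2}$. This is at most $\varepsilon/2$ for some $\tau$ with $\log(1/\tau)=O(N\log(2N\kappa/\varepsilon))$. By homogeneity:

$$\Big|\tau^N\sum_{x\in\mathcal X}\mu(x)|f(x)|-\int\mu|f|\Big|\le\varepsilon\int\mu|f|\tag{11}$$

for every positive multiple $\mu$ of one of the densities, and every $f$ of degree at most two.

These multiples are closed under the interpolation $\mu_s=\mu^{1-s}\nu^s$, and eq.(1) holds for sums and integrals alike. Integrating eq.(11) over $s$ shows that $\mu\mapsto\tau^N\mu|_{\mathcal X}$ is $\varepsilon$-isometric.

Its image lies in the log-linear model with integer features $1$ and $x_ix_j/\tau^2$. There $d=O(N^2)$ and $b=O(N^2\log(2N\kappa/\varepsilon))$. Compose with Theorem 11, using $\varepsilon/3$ in both steps. ∎

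Some dependence on $\kappa$ is necessary. Without a bound on it, there are infinitely many Gaussians at mutual $\ell_1$ distance between $1$ and $2$, and these do not fit in finite dimension.

### 4.3 Product Distributions in Other Norms

No other $\ell_p$-norm can replace $\ell_1$, even for graphs without edges.

**Lemma 17.** *Suppose that the product distributions on $\{0,1\}^N$ have a parametrization of dimension $m$ and distortion $D$ in $\ell_p$. Then $D\ge\frac12N^{1-1/p}$ for $1<p\le2$, and $D\ge c\sqrt{N/\log(2m)}$ for $2\le p\le\infty$.*

*Proof.* For $z\in\{0,1\}^N$, let $P_z$ be the product distribution with means $\eta z$. As $\eta\to0$:

$$\|P_z-P_{z'}\|_1/\eta\to\|z-z'\|_1+\big|\|z\|_1-\|z'\|_1\big|.$$

The limit is $2$ on edges of the cube and at least $N$ on its main diagonals.

For $p\le2$ and any map of the cube into $\ell_p$, the sum of $p$-th powers of the diagonals is at most that of the edges (Enflo, 1969). Thus $N^p\le N(2D)^p$.

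For $p\ge2$, the space $\ell_p^m$ has type $2$ constant $O(\sqrt{\log(2m)})$. The same inequality then holds for squares, with an extra factor $C\log(2m)$ (Ivanisvili et al., 2020). Thus $N^2\le C\log(2m)\,N(2D)^2$. ∎

### 4.4 Mixture and Dynamic Models

Hidden variables make the dimension exponential. We find the diamond graphs of Brinkman and Charikar (2005) inside these models, and then follow the convexity argument of Lee and Naor (2004).

**Theorem 18.** *Consider either the mixtures of $N+1$ product distributions on $\{0,1\}^{N+1}$, or the time-inhomogeneous hidden Markov models with six hidden states and $N+1$ binary outputs. Every parametrization of dimension $m\ge3$ and distortion $D$ in $\ell_1$ satisfies:*

$$m\ge\exp\Big(\frac{N}{e^2D^2}\Big).$$

*Proof.* For $S\subseteq\{0,1\}^N$, let $P_S$ be the law of $(X,1[X\in S])$ with $X$ uniform. Then $\|P_S-P_{S'}\|_1=2^{1-N}|S\triangle S'|$.

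We define pairs $(S,K)$, where $K$ is the set of strings with a given prefix and $S\cap K=\emptyset$. The only pair of level $0$ is $(\emptyset,\{0,1\}^N)$. For a pair of level $j<N$, split $K=K_0\cup K_1$ by the next bit. Its four children of level $j+1$ are:

$$(S,K_0),\qquad(S\cup K_0,K_1),\qquad(S,K_1),\qquad(S\cup K_1,K_0).$$

At level $j$, partition the cube into $K$ and the $j$ subcubes of strings that first leave the prefix at a given position. By induction, $S$ and $S\cup K$ are unions of these $j+1$ subcubes. Hence $P_S$ and $P_{S\cup K}$ are mixtures of at most $N+1$ product distributions.

Membership in either set is also decided from left to right by an automaton with the three states *undecided*, *in* and *out*. Pairing its state with the current output bit gives a hidden Markov model with six states.

Let $p=1+1/\log m\in(1,2]$. On $\mathbb R^m$, the $\ell_1$ and $\ell_p$ norms differ by a factor at most $e$. Write $v_S$ for the parameters of $P_S$. After rescaling:

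$$2^{-N}|S\triangle S'|\le\|v_S-v_{S'}\|_p\le eD\,2^{-N}|S\triangle S'|.$$

Lee and Naor (2004) show that any four points of $\ell_p$, with $1<p\le2$, satisfy:

$$\|v_1-v_3\|_p^2+(p-1)\|v_2-v_4\|_p^2\le\sum_{i=1}^4\|v_i-v_{i+1}\|_p^2,\qquad v_5=v_1.$$

Apply this to $v_S,\ v_{S\cup K_0},\ v_{S\cup K},\ v_{S\cup K_1}$. The four sides correspond to the four children, and the second diagonal has length at least $2^{-j}$.

Let $E_j$ be the average of $4^j\|v_{S\cup K}-v_S\|_p^2$ over the $4^j$ pairs of level $j$. We obtain $E_{j+1}\ge E_j+(p-1)$. Therefore $e^2D^2\ge E_N\ge N/\log m$. ∎

**Remark 19.** *The proof uses finitely many distributions, so by approximation the bound also holds for strictly positive tables. In softmax parameters, these models have a Lipschitz log-likelihood, since summing over hidden states preserves a common Lipschitz constant. Lipschitz continuity of the log-likelihood therefore does not imply that a short parametrization of bounded distortion exists.*

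## 5 Concluding Remarks

Several questions remain open. We have not given an efficient algorithm for $\Phi$. Estimating the distance between general Ising models is intractable (Bhattacharyya et al., 2025), so bounded treewidth is the natural first case. We do not know whether the factor $e^{O(1/\varepsilon)}$ is necessary, or whether the dimension can be nearly linear in $d$, as it is for linear subspaces. Integrality of the features is essential to our entropy bound, and real features of unlimited precision would need another idea. Finally, Theorem 18 leaves room for a polynomial dimension when the number of mixture components is fixed.
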